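# THE ERROR IN A $k$-POINT MINIMAX INEQUALITY IN NORMED SPACES, WITH APPLICATIONS TO FIXED POINTS AND EQUILIBRIUM POINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Ding and Tan [6, Theorem 1] extended Ky Fan's minimax inequality [7] to non-compact convex sets. Their only convexity hypothesis on the function is the diagonal condition of Zhou–Chen [22]: $\min_{x\in A}f(x,y)\le 0$ whenever $A$ is finite and $y\in\operatorname{co}(A)$. In dimension $n$ it suffices, by Carathéodory's theorem, to test sets of $n+1$ points. We ask what remains when only sets of at most $k$ points are tested and $k$ is unrelated to the dimension.

Let $X$ be a bounded convex set in a normed space and let $f$ be $1$-Lipschitz in $y$. Write $c_k(X)$ for the error in approximating convex combinations in $X$ by combinations of $k$ of their terms. It is easy to see that the inequality survives with error $c_k(X)$. Our subject is the converse. A large value of $c_k(X)$ says only that one point is far from certain $k$-term combinations, whereas a counterexample to the inequality must exclude every point as a solution. We give a construction which turns the first situation into the second. With $\delta_k(X)$ denoting the least possible error in the inequality, it yields three results.

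- For the unit ball $X$ of *every* infinite-dimensional normed space, $\delta_k(X)$ and $c_k(X)$ agree for all $k$ up to a factor depending only on the space (Theorem 3).
- For *every* convex subset $X$ of the unit ball of a normed space, $c_N(X)\ge d>0$ implies $\delta_k(X)\ge\gamma d$ whenever $k\log(2k)\le\gamma d^2N$, where $\gamma>0$ is absolute (Theorem 2).
- In every infinite-dimensional normed space, the least error for pure equilibria of Lipschitz aggregative games with $k\ge2$ players is the vector balancing constant of the space, again up to a factor depending only on the space (Theorem 4).

The closest geometric work is on dimension-free theorems of Carathéodory and Helly type; see Maurey's lemma [18], Adiprasito–Bárány–Mustafa–Terpai [1], Ivanov [10] and Ivanov–Kadets [11]. Those results concern convex hulls and intersections of convex sets, while the sets in the geometric form of our inequality are arbitrary. Lower bounds for particular classes of games were obtained by Azrieli–Shmaya [4] and Anbalagan et al. [2].

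**2. Preliminaries.** All spaces are real and all convex sets are non-empty. We write $B_E$ for the closed unit ball of a normed space $E$, $|\cdot|$ for a Euclidean norm, and $\mathcal F(X)$ for the collection of non-empty finite subsets of $X$. The set of convex combinations of at most $k$ points of $A$ is $\operatorname{co}_k(A)$. The letter $C$ denotes absolute constants. For a bounded convex set $X$ put
$$c_k(X)=\sup\{\operatorname{dist}(y,\operatorname{co}_k(A)) : A\in\mathcal F(X),\ y\in\operatorname{co}(A)\},$$
and let $c_k(E)=c_k(B_E)$. Thus $c_k(E)\le2$.

The space $E$ has *type* $p\in(1,2]$ with constant $T\ge1$ if
$$\mathbb E\Big\|\sum\pm x_i\Big\|\le T\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for all finite families, the signs being independent and uniform. We then put $q=p/(p-1)$. If there is no such $p$, then $E$ has *trivial type*.

Our first lemma is a special case of [6, Theorem 1].

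LEMMA 1. *Let $X$ be a convex set in a normed space and let $g:X\times X\to\mathbb R$ be continuous in its second variable, with $\min_{x\in A}g(x,y)\le0$ for all $A\in\mathcal F(X)$ and $y\in\operatorname{co}(A)$. Let $X_0,K\subset X$ be non-empty and compact, with $X_0$ convex. If every $y\in X\setminus K$ admits $x\in\operatorname{co}(X_0\cup\{y\})$ with $g(x,y)>0$, then $\sup_{x\in X}g(x,\hat y)\le0$ for some $\hat y\in K$.*

We shall also use five known results. Parts (a) and (b) below are Dvoretzky's theorem and its form for $\ell_1$; see [8]. Part (c) is the Johnson–Lindenstrauss lemma [12], written for inner products. Part (d) is Elton's theorem with the estimates of Mendelson–Vershynin [17]; it is stated there for Gaussian averages, which dominate sign averages up to an absolute factor. Part (e) is Pisier's theorem; see [16].

LEMMA 2. (a) *For every infinite-dimensional normed space $G$ and every $m$, there is a linear map $J:\mathbb R^m\to G$ with $|\beta|\le\|J\beta\|\le2|\beta|$.*

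(b) *The same holds for $G=\ell_1^N$ if $N\ge Cm$.*

(c) *Given unit vectors $x_1,\dots,x_N$ in a Hilbert space and $0<\rho<1$, there are $m\le C\rho^{-2}\log(2N)$ and $s_1,\dots,s_N\in\mathbb R^m$ with $|\langle s_i,s_j\rangle-\langle x_i,x_j\rangle|\le\rho$ for all $i,j$.*

(d) *If $x_1,\dots,x_N\in B_E$ and $\mathbb E\|\sum\pm x_i\|\ge dN>0$, then there is a set $I$ of at least $d^2N/C$ indices such that $\|\sum_{i\in I}t_ix_i\|\ge(d/C)\sum_{i\in I}|t_i|$ for all scalars $t_i$.*

(e) *If $E$ has trivial type, then for every $n$ there are $v_1,\dots,v_n\in B_E$ with $\|\sum t_iv_i\|\ge\frac12\sum|t_i|$ for all scalars $t_i$.*

The next lemma is Maurey's [18].

LEMMA 3. *If $A\in\mathcal F(E)$, $y\in\operatorname{co}(A)$ and $N\ge1$, then there are $x_1,\dots,x_N\in A$ with*
$$N\operatorname{dist}(y,\operatorname{co}_N(A))\le2\,\mathbb E\Big\|\sum\pm x_i\Big\|.$$
*In particular, $c_N(E)\le2TN^{-1/q}$ if $E$ has type $p$ with constant $T$.*

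Proof. Let $x_i,x_i'$ be independent, identically distributed random points of $A$ with mean $y$. The left side is at most
$$\mathbb E\Big\|\sum(x_i-y)\Big\|\le\mathbb E\Big\|\sum(x_i-x_i')\Big\|\le2\,\mathbb E\Big\|\sum\pm x_i\Big\|.$$
Now fix a suitable realization of the $x_i$. ∎

**3. A minimax inequality with a $k$-point condition.** We begin with the upper estimate.

THEOREM 1. *Let $X$ be a bounded convex set in a normed space, let $t\ge c_k(X)$, and let $f:X\times X\to\mathbb R$ satisfy:*

(i) *$f(x,\cdot)$ is $1$-Lipschitz for every $x\in X$;*

(ii) *$\min_{x\in A}f(x,y)\le0$ whenever $A\in\mathcal F(X)$ has at most $k$ points and $y\in\operatorname{co}(A)$;*

(iii) *for some non-empty compact sets $X_0,K\subset X$ with $X_0$ convex, every $y\in X\setminus K$ admits $x\in\operatorname{co}(X_0\cup\{y\})$ with $f(x,y)>t$.*

*Then $\sup_{x\in X}f(x,\hat y)\le t$ for some $\hat y\in K$.*

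Proof. Let $A\in\mathcal F(X)$ and $y\in\operatorname{co}(A)$. The compact set $\operatorname{co}_k(A)$ contains a point $z$ with $\|z-y\|\le t$. By (ii), $f(x,z)\le0$ for some $x\in A$, and then $f(x,y)\le t$ by (i). Hence Lemma 1 applies to $g=f-t$. ∎

We define $\delta_k(X)$ as the infimum of the numbers $t\ge0$ for which (i)–(iii) always imply the conclusion of Theorem 1, and put $\delta_k(E)=\delta_k(B_E)$. Thus
$$\delta_k(X)\le c_k(X).\tag{3.1}$$
If $X$ is compact, one may take $K=X$, and for any other $K$ condition (iii) forces a solution to lie in $K$. So in this case $\delta_k(X)$ is the supremum of $\min_y\sup_xf(x,y)$ over all $f$ satisfying (i) and (ii).

**4. Equivalent forms.** The same constant governs an intersection theorem and a fixed point theorem, neither of which assumes any continuity.

THEOREM 1′. *Let $X$ be a compact convex set in a normed space and let $t\ge0$. The following are equivalent:*

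(a) *$t\ge\delta_k(X)$.*

(b) (Geometric form) *If sets $F(x)\subset X$, $x\in X$, satisfy $\operatorname{co}(A)\subset\bigcup_{x\in A}F(x)$ for all $A\in\mathcal F(X)$ with at most $k$ points, then some $\hat y\in X$ has $\operatorname{dist}(\hat y,F(x))\le t$ for all $x\in X$.*

(c) (Fixed point form) *For every $r>t$ and every map $\varphi:X\to X$, there are $z,y_1,\dots,y_k\in X$ with*
$$z\in\operatorname{co}\{\varphi(y_1),\dots,\varphi(y_k)\},\qquad\|y_j-z\|<r\quad(j=1,\dots,k).\tag{4.1}$$

Proof. (a)⇒(b): Take $f(x,y)=\operatorname{dist}(y,F(x))$.

(b)⇒(c): Let $F(x)$ consist of the $z\in X$ such that $\varphi(y)\ne x$ whenever $\|y-z\|<r$. If (4.1) has no solution, these sets satisfy the hypothesis of (b). But $\operatorname{dist}(y,F(\varphi(y)))\ge r$ for every $y$, a contradiction.

(c)⇒(a): Suppose that $f$ satisfies (i) and (ii) and that $\min_y\sup_xf(x,y)>r>t$. Choose $\varphi$ with $f(\varphi(y),y)>r$ for all $y$. A solution of (4.1) has $f(\varphi(y_j),z)>0$ for all $j$, contrary to (ii). ∎

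Now let $X$ be any convex set in a normed space. We call a map $\varphi:X\to X$ a *$(k,r)$-obstruction* if it has finite range and (4.1) has no solution. Such a map is also a $(k,r')$-obstruction for $r'<r$.

LEMMA 4. *If a bounded convex set $X$ carries a $(k,r)$-obstruction $\varphi$, then $\delta_k(X)\ge r$.*

Proof. Put $f(x,y)=r-\operatorname{dist}(y,\varphi^{-1}(x))$ for $x\in\varphi(X)$, and $f(x,y)=0$ for other $x$. Then (i) holds, and a failure of (ii) would give a solution of (4.1). Moreover $f(\varphi(y),y)=r$ for all $y$. So for every $t<r$, condition (iii) holds with $X_0=K=\operatorname{co}(\varphi(X))$, while the conclusion of Theorem 1 fails. ∎

LEMMA 5. *Let $X$ and $X'$ be convex sets in normed spaces, and let $\pi$ be an affine $\lambda$-Lipschitz map on $X$, where $\lambda>0$, with $X'\subset\pi(X)$. If $X'$ carries a $(k,r)$-obstruction, then $X$ carries a $(k,r/(2\lambda))$-obstruction. In particular, this holds with $\lambda=1$ when $X'\subset X$.*

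Proof. Let $\varphi'$ be the given obstruction and let $P=\operatorname{co}(\varphi'(X'))$. Fix a preimage under $\pi$ of each value of $\varphi'$. For $y\in X$, choose a point $y'\in P$ nearest to $\pi y$, and let $\varphi(y)$ be the fixed preimage of $\varphi'(y')$.

Suppose that $z\in\operatorname{co}\{\varphi(y_1),\dots,\varphi(y_k)\}$ and $\|y_j-z\|<r/(2\lambda)$. Then $\pi z\in\operatorname{co}\{\varphi'(y_1'),\dots,\varphi'(y_k')\}\subset P$. Hence $\|y_j'-\pi z\|\le2\|\pi y_j-\pi z\|<r$ for all $j$, which is impossible. ∎

**5. Maps without approximate fixed points.** Suppose that $0\in\operatorname{co}(A)$ is far from $\operatorname{co}_k(A)$. One would like to choose a functional that is positive at $y$, and to send $y$ to a point of $A$ at which it is non-positive. The difficulty is that the points $y_j$ in (4.1) choose different functionals. We therefore add Euclidean coordinates which store the functional and force all the $y_j$ to read almost the same one.

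The following lemma provides the storage. Its essential feature is that the tolerance $\eta$ depends neither on the precision $\omega$ nor on the dimension. Its rule, which pushes along a long embedded set and sends distant points back to a base point, is in the spirit of the constructions of Lin–Sternfeld [13], Hirsch–Papadimitriou–Vavasis [9] and Rubinstein [20].

LEMMA 6. *Let $D$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^n$ with $0\in D$. Let $0<\varepsilon\le1/10$, $0<\omega\le1/2$ and $\eta=10^{-6}\varepsilon^2$. Then there exist an integer $m\le C_\varepsilon n\log(1/\omega)$, with $C_\varepsilon$ depending only on $\varepsilon$, a finite set $S\subset\mathbb R^m$ of vectors of length at most $2$, and maps*
$$\sigma:\operatorname{co}(S)\to D,\qquad\psi:\operatorname{co}(S)\times D\to S$$
*with the following property. If finitely many $\beta_j\in\operatorname{co}(S)$ and $u_j\in D$, and a point $\beta$, satisfy*
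$$\beta\in\operatorname{co}\{\psi(\beta_j,u_j)\}_j,\qquad|\beta_j-\beta|\le\eta\ \text{ for all }j,\tag{5.1}$$
*then there is $u\in D$ such that*
$$|\sigma(\beta_j)-u|\le\omega\ \text{ for all }j,\qquad\operatorname{dist}(u,\operatorname{co}\{u_j\}_j)\le\varepsilon.\tag{5.2}$$

Proof. Put $\theta=\sqrt{2\eta}$ and $\tau=1/100$. Then $\theta<10^{-3}$ and $400\theta\le\varepsilon$. We first construct $S,\sigma,\psi$ in $L_2(\mathbb R^n)$, with the larger tolerance $\theta^2=2\eta$ in (5.1).

*Step* 1: *decoding.* For $v\in\mathbb R^n$ let $\Phi(v)$ be the function $s\mapsto(2/\pi)^{n/4}e^{-|s-v|^2}$. The map $\Phi$ is smooth and
$$\langle\Phi(v),\Phi(w)\rangle=e^{-|v-w|^2/2}.\tag{5.3}$$
Let $W=\omega^{-1}D$, and let $W_0$ be a maximal $\theta$-separated subset of $W$ containing $0$. It has at most $(1+2/(\omega\theta))^n$ points. Put $S=\Phi(W_0)$.

For $\beta\in\operatorname{co}(S)$, the function $h_\beta(v)=\langle\beta,\Phi(v)\rangle$ is positive and vanishes at infinity. Let $\mu(\beta)\le1$ be its maximum over $\mathbb R^n$, and choose a maximum point $w(\beta)$. The function $\mu$ is $1$-Lipschitz.

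If $\beta=\sum\lambda_j\Phi(v_j)$ is a convex combination, then the equation $\nabla h_\beta(w)=0$ reads $\sum\lambda_je^{-|w-v_j|^2/2}(v_j-w)=0$. Hence
$$w(\beta)\in\operatorname{co}\{v_j\}_j.\tag{5.4}$$
In particular $w(\beta)\in W$, and we set $\sigma(\beta)=\omega w(\beta)$.

*Step* 2: *stability.* We claim that for $\beta,\beta'\in\operatorname{co}(S)$,
$$\mu(\beta)\ge0.97,\quad\|\beta'-\beta\|\le\theta^2\quad\Longrightarrow\quad|w(\beta')-w(\beta)|\le3\theta.\tag{5.5}$$
Write $\mu=\mu(\beta)$, $w=w(\beta)$, $v=w(\beta')$, $t=|v-w|^2$ and $\kappa=e^{-t/2}$. Let $\dot\Phi$ be the derivative of $\Phi$ at $w$ in the direction $v-w$. Differentiating (5.3) gives
$$\langle\dot\Phi,\Phi(w)\rangle=0,\qquad\|\dot\Phi\|^2=t,\qquad\langle\dot\Phi,\Phi(v)\rangle=t\kappa.$$
Also $\langle\beta,\dot\Phi\rangle=0$, since $w$ is a maximum point. Thus $\zeta=\beta-\mu\Phi(w)$ is orthogonal to $\Phi(w)$ and to $\dot\Phi$, and $\|\zeta\|^2\le1-\mu^2$.

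Put $R=\Phi(v)-\kappa\Phi(w)-\kappa\dot\Phi$. Since $t\ge2(1-\kappa)$,
$$\|R\|^2=1-\kappa^2(1+t)\le1-3\kappa^2+2\kappa^3\le3(1-\kappa)^2.$$
As $\mu\ge0.97$, it follows that
$$h_\beta(v)=\mu\kappa+\langle\zeta,R\rangle\le\mu-(1-\kappa)\big(\mu-\sqrt{3(1-\mu^2)}\big)\le\mu-\tfrac12(1-\kappa).$$
On the other hand, $h_\beta(v)\ge\mu(\beta')-\theta^2\ge\mu-2\theta^2$. So $1-\kappa\le4\theta^2$, whence $t\le9\theta^2$. This proves (5.5).

*Step* 3: *the rule.* Given $\beta\in\operatorname{co}(S)$ and $u\in D$, write $w=w(\beta)$ and define $w^+$ as follows:

(I) if $\mu(\beta)\ge0.99$, then $w^+=w+\tau(u-\omega w)$;

(II) if $0.98\le\mu(\beta)<0.99$, then $w^+$ is the point of the segment $[0,w]$ with $|w^+|=\max\{|w|-\tau,0\}$;

(III) if $\mu(\beta)<0.98$, then $w^+=0$.

By convexity $w^+\in W$. In cases (I) and (II) we have $|w^+-w|\le2\tau$. Choose $v\in W_0$ with $|v-w^+|\le\theta$, and put $\psi(\beta,u)=\Phi(v)$.

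*Step* 4: *verification.* Assume (5.1) with tolerance $\theta^2$. Write $\psi(\beta_j,u_j)=\Phi(v_j)$, $w_j=w(\beta_j)$ and $w=w(\beta)$.

If $\mu(\beta)<0.97$, then every $\beta_j$ falls under (III), so all $|v_j|\le\theta$. This gives $\mu(\beta)\ge h_\beta(0)\ge e^{-\theta^2/2}>0.999$, a contradiction. Hence (5.5) applies, and $|w_j-w|\le3\theta$ for all $j$.

Suppose that some $\beta_j$ falls under (III). Then $\mu(\beta)<0.98+\theta^2$, and no $\beta_i$ falls under (I). By (5.4),
$$|w|\le\max_j|v_j|\le\max\{|w|+3\theta-\tau,0\}+\theta.$$
Since $4\theta<\tau$, the last maximum must be $0$. Again all $|v_j|\le\theta$ and $\mu(\beta)>0.999$, a contradiction.

So only (I) and (II) occur, and $|v_j-w|\le4\theta+2\tau<0.03$ for all $j$. Therefore $\mu(\beta)=h_\beta(w)>0.999$, and every $\beta_j$ falls under (I). Consequently
$$|v_j-w-\tau(u_j-\omega w)|\le4\theta.$$
By (5.4), $w$ is a convex combination $\sum\nu_jv_j$. Averaging with these weights gives $|\sum\nu_ju_j-\omega w|\le4\theta/\tau\le\varepsilon$. Thus (5.2) holds with $u=\omega w$.

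*Step* 5: *reduction of the dimension.* Apply Lemma 2(c) to $\Phi(W_0)$ with $\rho=\eta^2/2$. We obtain vectors $s_v\in\mathbb R^m$, $v\in W_0$, with $|s_v|\le2$ and $m\le C_\varepsilon n\log(1/\omega)$. For probability vectors $\lambda,\lambda'$ on $W_0$,
$$\Big\|\sum(\lambda_v-\lambda_v')\Phi(v)\Big\|^2\le\Big|\sum(\lambda_v-\lambda_v')s_v\Big|^2+2\eta^2.\tag{5.6}$$
Take $\{s_v\}$ as the new set $S$. For each point of its convex hull fix a representation $\sum\lambda_vs_v$, and call $\sum\lambda_v\Phi(v)$ its lift. Define the new $\sigma$ and $\psi$ by applying the old ones to the lift and replacing each output $\Phi(v)$ by $s_v$.

If (5.1) holds for the new maps, write $\beta=\sum\lambda_js_{v_j}$, where $s_{v_j}$ are the outputs. By (5.6), $\sum\lambda_j\Phi(v_j)$ is within $2\eta$ of the lift of each $\beta_j$. Step 4 now gives (5.2). ∎

We next need a Euclidean description of a functional that withstands the error $\varepsilon$. Let $F$ be a finite-dimensional normed space. An *$(\alpha,\varepsilon)$-detector* for $F$ consists of a set $D$ as in Lemma 6, a map $U:F\to D$ and a Lipschitz map $\xi:D\to F^*$ such that
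$$\langle\xi(u),z\rangle\ge\tfrac14\|z\|\tag{5.7}$$
whenever $z\ne0$, $u\in D$, and $\operatorname{dist}(u,\operatorname{co}\{U(y_j)\}_j)\le\varepsilon$ for finitely many $y_j$ with $\|y_j-z\|\le\alpha\|z\|$.

LEMMA 7. *If $\dim F=n\ge1$ and the positive integer $L$ satisfies $(\varepsilon\sqrt L)^L\sqrt n\le1/2$, then $F$ has a $(2^{-L-3},\varepsilon)$-detector.*

Proof. By John's theorem, $F$ has a Euclidean norm with $\|y\|\le|y|\le\sqrt n\|y\|$. We use it to identify $F^*$ with $F$. For $t>0$ put
$$D_t=\{g:\|g\|_*\le1,\ |g|\le t\},\qquad N_t(y)=\max_{g\in D_t}\langle g,y\rangle.$$
Each $N_t$ is a seminorm dominated by $\|\cdot\|$. Moreover $N_1(y)=\|y\|$ and $N_t(y)\le t\sqrt n\|y\|$.

Let $t_i=(\varepsilon\sqrt L/2)^i$ for $0\le i\le L$. For $u=(u_0,\dots,u_{L-1})\in F^L$ write $g_i(u)=t_i\sqrt L\,u_i$, and let
$$D=\{u:g_i(u)\in D_{t_i}\text{ for all }i<L\},\qquad\xi(u)=\sum_{i<L}2^ig_i(u).$$
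The set $D$ lies in the Euclidean unit ball of $F^L$. Choose $U(y)\in D$ so that $\langle g_i(U(y)),y\rangle=N_{t_i}(y)$ for every $i<L$.

Let $z,y_j,u$ be as in the definition, with $\|z\|=1$ and $\alpha=2^{-L-3}$; the estimates below are homogeneous in $(z,y_j)$. Take $\bar u\in\operatorname{co}\{U(y_j)\}_j$ with $|u-\bar u|\le\varepsilon$. For each $j$,
$$\langle g_i(U(y_j)),z\rangle\ge N_{t_i}(y_j)-\alpha\ge N_{t_i}(z)-2\alpha,$$
and so the last bound also holds for $g_i(\bar u)$. The functional $g_i(\bar u)-g_i(u)$ has dual norm at most $2$ and Euclidean norm at most $t_i\sqrt L\,\varepsilon=2t_{i+1}$. It therefore lies in $2D_{t_{i+1}}$, and
$$\langle g_i(u),z\rangle\ge N_{t_i}(z)-2N_{t_{i+1}}(z)-2\alpha.$$
Multiply by $2^i$ and add. The sum telescopes to
$$\langle\xi(u),z\rangle\ge1-2^LN_{t_L}(z)-2^{L+1}\alpha\ge1-(\varepsilon\sqrt L)^L\sqrt n-\tfrac14\ge\tfrac14.\qquad∎$$

The seminorms $N_t$ are Peetre's $K$-functionals in dual form. Complex interpolation between a given norm and a Euclidean one was used for a related purpose in [3]. For $\ell_1^n$, the Mazur map gives parameters independent of $n$.

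LEMMA 8. *The space $\ell_1^n$ has a $(1/400,1/10)$-detector with $D\subset\mathbb R^n$ and with $\xi$ of Lipschitz constant at most $8\sqrt n$.*

Proof. Let $D$ be the Euclidean unit ball. Put $U(0)=0$, and $U(y)_i=\operatorname{sgn}(y_i)\sqrt{|y_i|/\|y\|}$ for $y\ne0$. Let $\xi(u)_i$ be the point of $[-1,1]$ nearest to $8\sqrt n\,u_i$.

We may assume that $\|z\|=1$. If $\|y-z\|\le1/400$, then
$$|U(y)-U(z)|^2\le2\big\|\,y/\|y\|-z\,\big\|\le1/100.$$
So a point $u$ as in the definition is within $1/5$ of $v=U(z)$.

Call an index $i$ bad if $|u_i-v_i|>|v_i|/2$ or $|v_i|<1/(4\sqrt n)$. Since $|z_i|=v_i^2$, the sum of $|z_i|$ over the bad indices is at most $4/25+1/16<1/4$. At every other index $\xi(u)_i=\operatorname{sgn}z_i$. Hence $\langle\xi(u),z\rangle\ge1/2$. ∎

We now combine the lemmas. Say that a subspace $F\subset E$ is *$(d,r)$-controlled in $E$* if there are a convex set $Y\subset B_E$ and, for each finite $A\subset2B_F$ with $0\in\operatorname{co}(A)$, a map $\varphi_A:Y\to Y$ with finite range, such that the following holds:

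(∗) If $x=\sum\lambda_j\varphi_{A_j}(x_j)$ is a convex combination and $\|x_j-x\|<r$ for all $j$, then $\|\sum\lambda_ja_j\|<d$ for some choice of $a_j\in A_j$.

LEMMA 9. (a) *Let $E$ be infinite-dimensional and of type $p$ with constant $T$. There is $\gamma_1=\gamma_1(p,T)>0$ such that, for $0<d\le1$, every subspace $F$ with $1\le\dim F\le(4T/d)^q$ is $(d,\gamma_1d)$-controlled in $E$.*

(b) *There is an absolute $r_0>0$ such that the coordinate subspace $\ell_1^n$ is $(1,r_0)$-controlled in $\ell_1^N$ whenever $N\ge Cn\log(2n)$.*

Proof. Suppose that $F$ has an $(\alpha,\varepsilon)$-detector, where $\varepsilon\le1/10$ and $\xi$ is $M$-Lipschitz with $M\ge1$. Apply Lemma 6 to its set $D$, with $\omega=d/(16M)$. Suppose also that a linear map $J:\mathbb R^m\to E$ satisfies
$$|\beta|\le\|J\beta\|\le2|\beta|,\qquad\|y\|\le2\|y+J\beta\|\qquad(y\in F,\ \beta\in\mathbb R^m).\tag{5.8}$$
We show that $F$ is then $(d,r)$-controlled with
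$$r=\min\{\alpha d/8,\ \eta/24\}.\tag{5.9}$$

Write $[y,\beta]=y/4+J\beta/8$. By (5.8) this notation is unambiguous, and the convex set $Y=\{[y,\beta]:y\in2B_F,\ \beta\in\operatorname{co}(S)\}$ lies in $B_E$. Define
$$\varphi_A([y,\beta])=[a,\psi(\beta,U(y))],$$
where $a\in A$ is chosen with $\langle\xi(\sigma(\beta)),a\rangle\le0$. This is possible because $0\in\operatorname{co}(A)$.

Let $x=[z,\beta]$ and $x_j=[y_j,\beta_j]$ be as in (∗), and let $a_j$ be the chosen points. Then $z=\sum\lambda_ja_j$ and $\beta=\sum\lambda_j\psi(\beta_j,U(y_j))$. From (5.8) we get
$$\|y_j-z\|\le8r\le\alpha d,\qquad|\beta_j-\beta|\le24r\le\eta.$$
Let $u$ be given by (5.2), with $u_j=U(y_j)$. If $\|z\|\ge d$, then $\langle\xi(u),z\rangle\ge d/4$ by (5.7), so $\langle\xi(u),a_j\rangle\ge d/4$ for some $j$. For this $j$,
$$\langle\xi(\sigma(\beta_j)),a_j\rangle\ge d/4-2M\omega=d/8>0,$$
contrary to the choice of $a_j$. This proves (∗).

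(a) Put $L=\lceil q\rceil$ and $\varepsilon=\sqrt{d/(100LT)}$. Then
$$(\varepsilon\sqrt L)^L\sqrt{\dim F}\le\Big(\frac d{100T}\Big)^{q/2}\Big(\frac{4T}d\Big)^{q/2}\le\frac12,$$
so Lemma 7 gives a detector with $\alpha=2^{-L-3}$.

Choose finitely many norm-one functionals $g_i$ on $E$ with $\|y\|\le2\max_i|g_i(y)|$ for $y\in F$. Lemma 2(a), applied to their common kernel, gives a map $J$ satisfying (5.8). Since $\eta=10^{-8}d/(LT)$, the number (5.9) is $d$ times a constant depending only on $p$ and $T$.

(b) Use Lemma 8 and $d=1$. Then $m\le Cn\log(2n)$, and Lemma 2(b) gives a map $J$ with values in the last $N-n$ coordinates. Thus (5.8) holds, and (5.9) is an absolute constant. ∎

**6. Optimality of the minimax inequality.** We first treat arbitrary bounded convex sets.

THEOREM 2. *There is an absolute constant $\gamma>0$ with the following property. Let $X$ be a convex subset of the unit ball of a normed space, and suppose that*
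$$c_N(X)\ge d>0,\qquad k\log(2k)\le\gamma d^2N.$$
*Then $X$ carries a $(k,\gamma d)$-obstruction. In particular, $\delta_k(X)\ge\gamma d$.*

Proof. Let $A\subset\ell_1^{2k}$ consist of the unit coordinate vectors, each with their common barycenter subtracted. Then $0\in\operatorname{co}(A)$ and $\|a\|\le2$ on $A$, while every point of $\operatorname{co}_k(A)$ has norm at least $1$. Apply Lemma 9(b) with ambient space $\ell_1^n$, where $n\le Ck\log(2k)$. By (∗), the map $\varphi_A$ is a $(k,r_0)$-obstruction on a convex subset $Y$ of the unit ball of $\ell_1^n$.

Since $c_N(X)>d/2$, Lemma 3 gives $x_1,\dots,x_N\in X$ with $\mathbb E\|\sum\pm x_i\|\ge dN/4$. If $\gamma$ is small enough, Lemma 2(d) lets us renumber these points so that
$$\Big\|\sum_{i=1}^{2n}t_ix_i\Big\|\ge\frac dC\sum_{i=1}^{2n}|t_i|$$
for all scalars $t_i$. On the simplex $P=\operatorname{co}\{x_1,\dots,x_{2n}\}$ define
$$\pi\Big(\sum t_ix_i\Big)=(t_i-t_{n+i})_{i\le n}.$$
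This is an affine $(C/d)$-Lipschitz map onto the unit ball of $\ell_1^n$. Apply Lemma 5, first to $\pi$ and then to the inclusion $P\subset X$. We obtain a $(k,r_0d/(4C))$-obstruction on $X$. Decreasing $\gamma$ if necessary and using Lemma 4 completes the proof. ∎

COROLLARY 1. *For every bounded convex set $X$ in a normed space, $\delta_k(X)\to0$ if and only if $c_k(X)\to0$.*

Proof. By scaling we may assume that $X$ lies in the unit ball. The sequence $c_N(X)$ is non-increasing. If its limit $d$ is positive, then Theorem 2 gives $\delta_k(X)\ge\gamma d$ for all $k$. The converse is (3.1). ∎

COROLLARY 2. *We have $\delta_{n+1}(\ell_1^n)=0$, but $\delta_k(\ell_1^n)\ge\gamma$ whenever $k\log(2k)\le\gamma\lfloor n/2\rfloor$.*

Proof. The first assertion follows from Carathéodory's theorem and (3.1). The second follows from Theorem 2, since $c_{\lfloor n/2\rfloor}(\ell_1^n)\ge1$ for $n\ge2$. ∎

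So in $\ell_1^n$, allowing a small fixed error reduces the number of points to be tested by at most a logarithmic factor.

For unit balls of infinite-dimensional spaces there is no loss in the number of points. This is our main result.

THEOREM 3. *For every infinite-dimensional normed space $E$ there is $\gamma_E>0$ such that*
$$\gamma_E\,c_k(E)\le\delta_k(E)\le c_k(E)\qquad\text{for all }k\ge1.$$
*If $E$ has type $p$ with constant $T$, then $\gamma_E$ can be taken to depend only on $p$ and $T$. If $E$ has trivial type, it can be taken to be absolute.*

Proof. The upper bound is (3.1). Put $c=c_k(E)$; we may assume that $c>0$.

*Case* 1: *$E$ has trivial type.* Take $2N$ vectors as in Lemma 2(e). Their barycenter shows that $c_N(E)\ge1/2$, for every $N$. By Theorem 2, $B_E$ carries a $(k,\gamma/2)$-obstruction for every $k$. Since $c\le2$, we may take $\gamma_E=\gamma/4$.

*Case* 2: *$E$ has type $p$ with constant $T$.* Choose $A_1\in\mathcal F(B_E)$ and $y_1\in\operatorname{co}(A_1)$ with $\operatorname{dist}(y_1,\operatorname{co}_k(A_1))>3c/4$. Let $N=\lceil(8T/c)^q\rceil$. By Lemma 3, there are a set $A_2\subset A_1$ with at most $N$ points and $y_2\in\operatorname{co}(A_2)$ with $\|y_2-y_1\|\le c/4$.

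Put $A=A_2-y_2$, $F=\operatorname{span}A$ and $d=c/2\le1$. Then
$$A\subset2B_F,\qquad0\in\operatorname{co}(A),\qquad\operatorname{dist}(0,\operatorname{co}_k(A))\ge d,$$
and $1\le\dim F\le N-1\le(4T/d)^q$. By Lemma 9(a) and (∗), the map $\varphi_A$ is a $(k,\gamma_1d)$-obstruction on a convex subset of $B_E$. Lemmas 5 and 4 give $\delta_k(E)\ge\gamma_1c/4$. ∎

In particular, $\delta_k(E)\to0$ exactly when $E$ has non-trivial type. The corresponding statement for $c_k(E)$ is due to Bruck [5].

Theorem 3 also detects differences that the exponents of type do not. The barycenter of the unit vectors shows that $c_k(\ell_p^{2k})\ge\frac12k^{1/p-1}$. Let $E$ be the $\ell_2$-sum of the spaces $\ell_{p_j}^{2n_j}$, where $1<p_j\uparrow2$ and $n_j^{1/p_j-1/2}\to\infty$. Then $E$ has every type $p<2$, yet $\sqrt k\,\delta_k(E)$ is unbounded.

We do not know whether $\gamma_E$ can be made independent of $E$, or whether the logarithm in Theorem 2 is needed.

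**7. Application to the existence of equilibrium points.** A *$k$-person Lipschitz aggregative game in $E$* consists of action sets $A_i\in\mathcal F(B_E)$ and payoff functions $u_i:A_i\times E\to\mathbb R$ that are $1$-Lipschitz in the second variable. At a profile $(a_1,\dots,a_k)$ with mean $\bar a=k^{-1}\sum a_i$, player $i$ receives $u_i(a_i,\bar a)$. The profile is a *pure $t$-equilibrium point* if
$$u_i\big(a,\ \bar a+(a-a_i)/k\big)\le u_i(a_i,\bar a)+t\qquad\text{for all }i\text{ and all }a\in A_i.$$
Let $g_k(E)$ be the infimum of the $t\ge0$ for which every such game has a pure $t$-equilibrium point. The *vector balancing constant* of $E$ is
$$b_k(E)=\sup_{v_1,\dots,v_k\in B_E}\ \min_{\pm}\ \frac1k\Big\|\sum_{i=1}^k\pm v_i\Big\|.$$

THEOREM 4. *For every infinite-dimensional normed space $E$ there is $C_E\ge1$ such that*
$$C_E^{-1}b_k(E)\le g_k(E)\le C_E\,b_k(E)\qquad\text{for all }k\ge2.$$

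Proof. We omit $E$ from the notation. Clearly $1/k\le b_k\le1$.

*Step* 1: *a general lower bound.* Choose a unit vector $e$ and a norm-one functional $h$ with $h(e)=1$. Give players 1 and 2 the actions $\pm e$ and the payoffs $u_1(\pm e,y)=\pm h(y)$ and $u_2=-u_1$. Give every other player the single action $0$. This is a game of matching pennies, and it shows that $g_k\ge2/k$.

Now let $Y\subset B_E$ be convex, and let $\varphi_1,\dots,\varphi_k:Y\to Y$ have finite ranges. Suppose that there are no points $x,x_1,\dots,x_k\in Y$ with
$$x=\frac1k\sum\varphi_i(x_i),\qquad\|x_i-x\|<r\quad(i=1,\dots,k).\tag{7.1}$$
Give player $i$ the action set $\varphi_i(Y)$ and the payoff $u_i(a,y)=-\operatorname{dist}(y,\varphi_i^{-1}(a))$. At any profile we have $\bar a\in Y$, and some player $i$ receives at most $-r$, since (7.1) has no solution. By switching to $\varphi_i(\bar a)$, this player receives at least $-2/k$. Therefore
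$$g_k\ge\max\{r-2/k,\ 2/k\}\ge r/2.\tag{7.2}$$

*Step* 2: *trivial type.* Here $b_k\ge1/2$ by Lemma 2(e). Take every $\varphi_i$ to be the obstruction from Case 1 of Theorem 3. Then (7.2) gives $g_k\ge\gamma/4$. In any game, a profile in which each $a_i$ maximizes $u_i(\cdot,0)$ is a pure $2$-equilibrium point, so $g_k\le2$.

From now on, let $E$ have type $p$ with constant $T$. Then $b_n\le Tn^{-1/q}$ for all $n$.

*Step* 3: *the lower bound.* Put $d=b_k/2$. Choose $v_1,\dots,v_k\in B_E$ with $k^{-1}\|\sum\pm v_i\|\ge d$ for all signs, and let $F$ be their span. Then $1\le\dim F\le k\le(4T/d)^q$, so Lemma 9(a) applies. Put $\varphi_i=\varphi_{\{v_i,-v_i\}}$. By (∗), the system (7.1) has no solution for $r=\gamma_1d$. Hence $g_k\ge\gamma_1b_k/4$.

*Step* 4: *the upper bound.* Balancing first within blocks and then between blocks shows that $b_{kn}\le b_kb_n$. Consequently
$$s:=\sum_{j\ge0}b_{2^jk}\le\frac{T}{1-2^{-1/q}}\,b_k.$$

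Fix a game. Kakutani's theorem, applied to the product of the simplices over the $A_i$, gives points $y_i\in\operatorname{co}(A_i')$, where $A_i'$ is the set of maximizers of $u_i(\cdot,y)$ and $y=k^{-1}\sum y_i$. Approximate each $y_i$ by the mean of a list of $2^l$ points of $A_i'$, with repetitions allowed.

When the lists have length $2^{j+1}$, split each into pairs $(a,a')$ and balance the $2^jk$ vectors $(a-a')/2\in B_E$. Keep one member of each pair according to its sign. This halves every list and changes the overall mean by at most $b_{2^jk}$.

After $l$ rounds one action $a_i\in A_i'$ remains for each player. There are only finitely many profiles, so letting $l\to\infty$ yields such a profile with $\|\bar a-y\|\le s$. For every $a\in A_i$,
$$u_i\big(a,\bar a+(a-a_i)/k\big)\le u_i(a,y)+s+2/k\le u_i(a_i,\bar a)+2s+2/k.$$
Thus $g_k\le2s+2b_k$, which completes the proof. ∎

Step 4 combines the purification scheme of Rashid [19] with the dyadic rounding of Lovász–Spencer–Vesztergombi [15]. For upper bounds with finite-dimensional aggregates, see Liu–Oudjane–Wan [14]. The lower bound for trivial type can also be deduced from the example of Azrieli–Shmaya [4, Proposition 5.1]. The new part is Step 3, which shows that rounding has the optimal order in every infinite-dimensional space of non-trivial type.

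COROLLARY 3. *An infinite-dimensional normed space $E$ satisfies $g_k(E)=O(k^{-1/2})$ if and only if there is a constant $M$ such that, for every $k$, any $k$ vectors of $B_E$ have a signed sum of norm at most $M\sqrt k$.*

This condition holds in every space of infratype 2. By a theorem of Talagrand [21], such a space need not have type 2. Hence the Hilbert space rate for pure equilibrium points does not require type 2.
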